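\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\elm}{\boldsymbol{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{One Potential Proves that SGD Learns Over-parameterized Networks on Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer Leaky ReLU network trained by SGD on linearly separable data fits the sample and generalizes, however wide it is. Brutzkus, Globerson, Malach and Shalev-Shwartz proved this by bounding the number of non-zero updates. Their proof tracks two quantities, combines them by the Cauchy--Schwarz inequality, and solves a quadratic inequality. We replace these steps with the expansion of one square: the squared distance from the weights to a suitable rank-one matrix drops by a fixed amount at every update. A union bound then gives generalization. The proof uses no outside result, and it covers every width, learning rate and initialization scale. Its bound is also smaller than the original one, and holds for any fixed non-zero second layer.
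\end{abstract}

\section{Introduction}
\label{sec:introduction}

A neural network with more parameters than training points can fit its sample in many ways, and some of them predict badly. Stochastic gradient descent (SGD) tends to find one that predicts well. An early rigorous instance of this behavior is the theorem of \citet{brutzkus} on two-layer Leaky ReLU networks and linearly separable data. It says that SGD reaches zero hinge loss after a number of updates that does not grow with the width. The trained network is therefore determined by a few examples, and so it generalizes.

The original proof, and the later variants discussed in Section \ref{sec:related_work}, compare two rates of growth. After $t$ updates the correlation of the weights with a separator is at least of order $t$, whereas their norm is at most of order $\sqrt t$. The initialization enters both estimates, and one must then solve for $t$.

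In this work we show that a single decreasing quantity suffices. It is the squared distance to a scaled solution, a potential long used for linear classifiers. We choose the scale so that the bounds on its initial value and on its decrease per update share a factor. The theorem then follows by one division, and the complete convergence proof takes about ten lines (Section \ref{sec:proof_convergence}).

\section{Problem Formulation}
\label{sec:formulation}

Let $\md$ be a distribution on $\reals^d\times\{\pm1\}$, and let $\ww^*\in\reals^d$ be such that, almost surely,
\begin{equation}
\label{eq:data}
\norm{\xx}\le 1 \qquad\text{and}\qquad y\inner{\ww^*,\xx}\ge 1 .
\end{equation}
In particular $\norm{\ww^*}\ge1$. The sample $S$ consists of $n$ independent draws $(\xx_i,y_i)$ from $\md$, and we discard the null event on which one of them violates Eq.~\ref{eq:data}. Matrices carry the Frobenius norm, and logarithms are natural.

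Fix $0<\alpha<1$ and let $\sigma(z)=\max\{\alpha z,z\}$. The first layer $W\in\reals^{2k\times d}$, with rows $\ww_j$, is trained. The second layer is a fixed non-zero vector $\vv\in\reals^{2k}$. The output and the training loss are
\[
N_W(\xx)=\sum_{j=1}^{2k} v_j\,\sigma(\inner{\ww_j,\xx}),
\qquad
L_S(W)=\frac1n\sum_{i=1}^n\max\{1-y_iN_W(\xx_i),0\}.
\]
The test error is $L^{0-1}_{\md}(W)=\prob_{(\xx,y)\sim\md}(yN_W(\xx)\le0)$, so ties count as errors.

SGD starts from a matrix $W_0$ that is independent of $S$ and satisfies $\norm{W_0}\le\rho$, where $\rho\ge0$ is any constant. The learning rate is any $\eta>0$. Each step draws an example $(\xx,y)$ from $S$. If $yN_W(\xx)\ge1$, the weights do not move. If $yN_W(\xx)<1$, the step is a \textit{non-zero update}, and it replaces the rows by
\begin{equation}
\label{eq:update}
\ww_j'=\ww_j+\eta\, v_j\,p_j\,y\,\xx,
\qquad\text{where}\quad
p_j=\begin{cases}1&\text{if }\inner{\ww_j,\xx}\ge0,\\ \alpha&\text{otherwise.}\end{cases}
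\end{equation}
With this notation, the definition of the network reads
\begin{equation}
\label{eq:output}
N_W(\xx)=\sum_j v_j\,p_j\inner{\ww_j,\xx}.
\end{equation}
We assume only that every example is drawn infinitely often. This holds almost surely under uniform sampling.

The setting of \citet{brutzkus} is the special case in which $\vv$ has $k$ entries equal to $v>0$ and $k$ equal to $-v$, and every row of $W_0$ has norm at most $R$. In that case
\begin{equation}
\label{eq:special}
\norm{\vv}=\sqrt{2k}\,v,\qquad \rho=\sqrt{2k}\,R .
\end{equation}

\section{Main Result}
\label{sec:main}

The result of \citet{brutzkus} has two parts.\footnote{We use the numbering of the arXiv version. Their results on expressiveness and on the ReLU activation are separate from the main theorem, and we do not treat them.} Their Theorem 1 states that SGD reaches a global minimum of $L_S$ within
\begin{equation}
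\label{eq:Mk}
M_k=\frac{\norm{\ww^*}^2}{\alpha^2}+\frac{\norm{\ww^*}^2}{k\eta v^2\alpha^2}
+\frac{\sqrt{R(8k^2\eta^2v^2+8\eta k)}\,\norm{\ww^*}^{1.5}}{2k(\eta v\alpha)^{1.5}}
+\frac{2R\norm{\ww^*}}{\eta v\alpha}
\end{equation}
non-zero updates. When $R=v=1/\sqrt{2k}$ this number does not depend on $k$. Their Theorems 3 and 4 deduce a test error of at most $\frac{8M_k}{n}\log\frac n\delta$ with probability at least $1-\delta$.

We prove both parts with $M_k$ replaced by
\begin{equation}
\label{eq:M}
M=\frac{\norm{\ww^*}^2}{\alpha}+\frac{2\norm{\ww^*}^2}{\eta\alpha^2\norm{\vv}^2}+\frac{2\rho\norm{\ww^*}}{\eta\alpha\norm{\vv}}
\end{equation}
(see Theorems \ref{thm:convergence} and \ref{thm:generalization}). Under Eq.~\ref{eq:special}, the second and third terms of $M$ equal the second and fourth terms of $M_k$. The first term of $M$ has $\alpha$ in place of $\alpha^2$, and the third term of $M_k$ is absent. Hence $M<M_k$ for all values of the parameters, and the original statements follow in full.

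Section \ref{sec:related_work} compares the proof with earlier ones. Section \ref{sec:convergence} bounds the number of updates, Section \ref{sec:generalization} bounds the test error, and Section \ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Related Work}
\label{sec:related_work}

The proof of \citet{brutzkus} adapts the Perceptron analysis of \citet{novikoff}. It first shows that all critical points of $L_S$ are global minima. It then derives one recursion for the norm of the weights and another for their correlation with a separating network. It joins the two by Cauchy--Schwarz, splits a square root, and estimates the root of a quadratic in $\sqrt t$. The same comparison of norm and correlation is used by \citet{wang} for ReLU networks with a perturbed SGD, by \citet{freicaogu} under label noise, and by \citet{karhadkar} for full-batch descent on the hinge loss. It is the simplest earlier route to the theorem that we know. From \citet{brutzkus} we keep the direction of the separating network and the use of Eq.~\ref{eq:output}. The steps just listed are replaced by one recursion and the triangle inequality at initialization.

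Decreasing distance to a solution is a classical idea. It underlies the relaxation method of \citet{agmon} and \citet{motzkin}, and the Perceptron proof in \citet[Section 5.5.2]{duda} uses the distance to a scaled separator. For networks, distance potentials appear in \citet{ji} and \citet{freigu}. \citet{wu} handle large steps in logistic regression by adding to the comparison point a multiple of the separator proportional to $\eta$, which absorbs the squared gradient. The summand $\eta$ in our scale plays the same role. \citet{cai} and \citet{emmanouilidis} obtain large-step guarantees for two-layer networks with smooth leaky activations. These large-step results concern logistic-type losses, for which the updates never stop, so they do not give an update count. Our contribution is a form of the distance argument that gives the whole of Eq.~\ref{eq:Mk}, which the textbook scale does not (see Remark \ref{rem:scale}).

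For generalization, \citet{brutzkus} invoke a compression theorem that allows training errors and rests on Bernstein's inequality \citep[Theorem 30.2]{ssbd}. Since SGD ends with no training errors, the counting argument of \citet{littlestone} is enough. We write it out for completeness and claim no novelty for it. Sharper bounds for stable compression schemes are given by \citet{bousquet} and \citet{hanneke}, but they are not needed here.

\section{Convergence Analysis}
\label{sec:convergence}

This section counts the non-zero updates. Section \ref{sec:upper} gives the upper bound, on which generalization rests. Section \ref{sec:lower} shows that its dependence on $\norm{\ww^*}$ and $\eta$ is correct.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:convergence}
SGD makes at most $M$ non-zero updates, where $M$ is given by Eq.~\ref{eq:M}. Its final weights satisfy $L_S(W)=0$, and hence are a global minimum.
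\end{theorem}

The idea is to measure the squared distance from $W$ to a multiple of the rank-one matrix $\vv\ww^{*\top}$. Let $\lambda$ be the multiple, and let $r$ be the ratio of $\rho$ to the norm of this matrix. The squared distance starts at no more than $\norm{\vv}^2\norm{\ww^*}^2(\lambda+r)^2$. For the right $\lambda$, each non-zero update lowers it by at least $\eta\alpha\norm{\vv}^2(\lambda+r)$. The quotient of these two numbers is $M$. The full proof is in Section \ref{sec:proof_convergence}.

The scaling $R=v=1/\sqrt{2k}$ gives $\rho=\norm{\vv}=1$. Substituting this in Eq.~\ref{eq:M}, and using $\norm{\ww^*}/\alpha\ge1$ in the last term, gives a bound that is free of the width.

\begin{cor}
\label{cor:convergence}
If $\rho=\norm{\vv}=1$, then SGD reaches a global minimum within
\[
M\le\frac{\norm{\ww^*}^2}{\alpha}+\frac{4\norm{\ww^*}^2}{\eta\alpha^2}
\]
non-zero updates.
\end{cor}

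This contains the bound $\norm{\ww^*}^2/\alpha^2+O(\norm{\ww^*}^2/\min\{\eta,\sqrt\eta\})$ of \citet[Corollary 5.2]{brutzkus}, whose implied constant also depends on $\alpha$.

\begin{remark}
\label{rem:scale}
The scale has to depend on the initialization. Let $c=\eta+2/(\alpha\norm{\vv}^2)$. For any $\lambda>c/2$, the computation in Section \ref{sec:proof_convergence} bounds the number of updates by
\[
\frac{\norm{\ww^*}^2}{\eta\alpha}\cdot\frac{(\lambda+r)^2}{2\lambda-c}.
\]
The analogue of the textbook choice is $\lambda=c$, for which the second factor is $c+2r+r^2/c$. This is quadratic in $R$, so it cannot give $M_k$, which grows linearly. With $\lambda=c+r$ the numerator is the square of the denominator, and the factor is just $c+2r$.
\end{remark}

\subsection{Lower Bound}
\label{sec:lower}

We use the orthogonal sample from Theorem 2 of \citet{brutzkus}, but start at zero. A lower bound of this kind also appears in \citet{wang}. The proof is in Section \ref{sec:proof_lower}.

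\begin{theorem}
\label{thm:lower}
Let $\norm{\vv}=1$ and $W_0=0$. Let $S=\{(\elm_1,1),\dots,(\elm_d,1)\}$, where the $\elm_i$ are the standard basis vectors, and let $\ww^*=(1,\dots,1)$. Then SGD needs at least $\norm{\ww^*}^2\max\{1,1/\eta\}$ non-zero updates to reach zero loss.
\end{theorem}

For fixed $\alpha$, Corollary \ref{cor:convergence} is therefore tight up to a constant factor.

\section{Generalization}
\label{sec:generalization}

By Theorem \ref{thm:convergence}, the trained network can be rebuilt from $W_0$ and a list of $\lfloor M\rfloor$ training examples. There are at most $n^M$ such lists. A list that produces a poor network is unlikely to fit the remaining examples, so a union bound gives the following theorem. The proof is in Section \ref{sec:proof_generalization}.

\begin{theorem}
\label{thm:generalization}
Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S$ and $W_0$, the global minimum $W$ reached by SGD satisfies
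\[
L^{0-1}_{\md}(W)\le\frac{3M}{n}\log\frac n\delta ,
\]
whatever the order in which the examples are drawn.
\end{theorem}

In particular, when $R=v=1/\sqrt{2k}$, Corollary \ref{cor:convergence} bounds the test error by
\[
\frac3n\left(\frac{\norm{\ww^*}^2}{\alpha}+\frac{4\norm{\ww^*}^2}{\eta\alpha^2}\right)\log\frac n\delta
\]
for networks of every width. This implies Theorem 4 of \citet{brutzkus}.

\section{Conclusion}
\label{sec:conclusion}

On linearly separable data, every non-zero update of a Leaky ReLU network moves its first layer closer to one fixed rank-one matrix. This fact alone gives convergence to a global minimum and a width-independent number of updates. Generalization then follows by counting.

The argument needs a fixed second layer, so that the target matrix does not move. It also needs slopes bounded away from zero, so that every update makes progress. It would be interesting to find an equally short proof when both layers are trained.

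\begin{thebibliography}{99}

\bibitem[Agmon(1954)]{agmon}
Agmon, S.
The relaxation method for linear inequalities.
\emph{Canadian Journal of Mathematics}, 6:382--392, 1954.

\bibitem[Bousquet et~al.(2020)]{bousquet}
Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N.
Proper learning, Helly number, and an optimal SVM bound.
arXiv:2005.11818, 2020.

\bibitem[Brutzkus et~al.(2017)]{brutzkus}
Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S.
SGD learns over-parameterized networks that provably generalize on linearly separable data.
arXiv:1710.10174, 2017. Also in \emph{ICLR}, 2018.

\bibitem[Cai et~al.(2024)]{cai}
Cai, Y., Wu, J., Mei, S., Lindsey, M., and Bartlett, P.~L.
Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization.
arXiv:2406.08654, 2024.

\bibitem[Duda et~al.(2001)]{duda}
Duda, R.~O., Hart, P.~E., and Stork, D.~G.
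\emph{Pattern Classification}. Wiley, second edition, 2001.

\bibitem[Emmanouilidis et~al.(2026)]{emmanouilidis}
Emmanouilidis, K., MacDonald, L., Tarmoun, S., and Vidal, R.
Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability.
arXiv:2606.30930, 2026.

\bibitem[Frei et~al.(2021)]{freicaogu}
Frei, S., Cao, Y., and Gu, Q.
Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise.
arXiv:2101.01152, 2021.

\bibitem[Frei \& Gu(2021)]{freigu}
Frei, S. and Gu, Q.
Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent.
arXiv:2106.13792, 2021.

\bibitem[Hanneke \& Kontorovich(2020)]{hanneke}
Hanneke, S. and Kontorovich, A.
Stable sample compression schemes: New applications and an optimal SVM margin bound.
arXiv:2011.04586, 2020.

\bibitem[Ji \& Telgarsky(2020)]{ji}
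Ji, Z. and Telgarsky, M.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks.
In \emph{ICLR}, 2020.

\bibitem[Karhadkar et~al.(2024)]{karhadkar}
Karhadkar, K., George, E., Murray, M., Mont\'ufar, G., and Needell, D.
Benign overfitting in leaky ReLU networks with moderate input dimension.
arXiv:2403.06903, 2024.

\bibitem[Littlestone \& Warmuth(1986)]{littlestone}
Littlestone, N. and Warmuth, M.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem[Motzkin \& Schoenberg(1954)]{motzkin}
Motzkin, T.~S. and Schoenberg, I.~J.
The relaxation method for linear inequalities.
\emph{Canadian Journal of Mathematics}, 6:393--404, 1954.

\bibitem[Novikoff(1962)]{novikoff}
Novikoff, A.~B.~J.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, pp.\ 615--622, 1962.

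\bibitem[Shalev-Shwartz \& Ben-David(2014)]{ssbd}
Shalev-Shwartz, S. and Ben-David, S.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Wang et~al.(2018)]{wang}
Wang, G., Giannakis, G.~B., and Chen, J.
Learning ReLU networks on linearly separable data: Algorithm, optimality, and generalization.
arXiv:1808.04685, 2018.

\bibitem[Wu et~al.(2024)]{wu}
Wu, J., Bartlett, P.~L., Telgarsky, M., and Yu, B.
Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency.
arXiv:2402.15926, 2024.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proofs for Section \ref{sec:convergence}}

\subsubsection{Proof of Theorem \ref{thm:convergence}}
\label{sec:proof_convergence}

Define
\[
r=\frac{\rho}{\norm{\vv}\norm{\ww^*}},\qquad
\lambda=r+\eta+\frac{2}{\alpha\norm{\vv}^2},\qquad
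\Phi(W)=\norm{W-\lambda\vv\ww^{*\top}}^2=\sum_j\norm{\ww_j-\lambda v_j\ww^*}^2 .
\]
Let a non-zero update on $(\xx,y)$ take $W$ to $W'$. Expanding the square, with Eq.~\ref{eq:update} and Eq.~\ref{eq:output}, gives
\begin{align*}
\Phi(W)-\Phi(W')
&=\eta\sum_j v_j^2\,p_j\Big(2\lambda\,y\inner{\ww^*,\xx}-\eta\,p_j\norm{\xx}^2\Big)-2\eta\,yN_W(\xx)\\
&\ge\eta\alpha\norm{\vv}^2(2\lambda-\eta)-2\eta
\;=\;\eta\alpha\norm{\vv}^2(\lambda+r).
\end{align*}
The inequality holds because $\alpha\le p_j\le1$, each large parenthesis is at least $2\lambda-\eta>0$ by Eq.~\ref{eq:data}, and $yN_W(\xx)<1$. By the triangle inequality, $\Phi(W_0)\le\norm{\vv}^2\norm{\ww^*}^2(\lambda+r)^2$. Since $\Phi\ge0$, the number of non-zero updates is at most
\[
\frac{\norm{\vv}^2\norm{\ww^*}^2(\lambda+r)^2}{\eta\alpha\norm{\vv}^2(\lambda+r)}
=\frac{\norm{\ww^*}^2}{\eta\alpha}\Big(\eta+\frac{2}{\alpha\norm{\vv}^2}+2r\Big)=M .
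\]
Once the weights have stopped changing, every example is drawn again and causes no update. Thus $y_iN_W(\xx_i)\ge1$ for all $i$, that is, $L_S(W)=0$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}
\label{sec:proof_lower}

An update on $\elm_i$ changes only column $i$ of $W$, and it moves entry $j$ of that column by at most $\eta|v_j|$. Since $\sigma$ is $1$-Lipschitz, it changes $N_W(\elm_i)$ by at most $\eta\norm{\vv}^2=\eta$, and it leaves the outputs on the other examples unchanged. Each of the $d=\norm{\ww^*}^2$ outputs must rise from $0$ to at least $1$. Hence each example needs at least $\lceil1/\eta\rceil\ge\max\{1,1/\eta\}$ updates. \qed

\subsection{Proofs for Section \ref{sec:generalization}}

\subsubsection{Proof of Theorem \ref{thm:generalization}}
\label{sec:proof_generalization}

Condition on $W_0$, which is independent of $S$. Let $m=\lfloor M\rfloor\ge1$ and $\epsilon=\frac{3M}{n}\log\frac n\delta$. We may assume $\epsilon<1$, and then $m<n/2$ because $3\log2>2$.

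For $I\in\{1,\dots,n\}^m$, let $W_I$ be the result of $m$ SGD steps from $W_0$ on the examples listed in $I$. By Theorem \ref{thm:convergence}, the final weights of any run have zero loss and equal some $W_I$. Indeed, list the non-zero updates in order and pad the list arbitrarily; the padding has no effect once the loss is zero.

Now fix $I$ and condition on the examples it lists. This determines $W_I$ and leaves at least $n/2$ independent examples. If $L^{0-1}_{\md}(W_I)>\epsilon$, they all have zero loss with probability at most $(1-\epsilon)^{n/2}\le e^{-\epsilon n/2}$. A union bound over $I$ gives
\[
\prob\Big(\exists I:\ L_S(W_I)=0\ \text{ and }\ L^{0-1}_{\md}(W_I)>\epsilon\Big)
\le n^m e^{-\epsilon n/2}\le n^M\Big(\frac\delta n\Big)^{M}\le\delta .
\]
Averaging over $W_0$ completes the proof. \qed

\end{document}
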